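# A SHORT PROOF OF THE CONVERGENCE ORDER OF THE MODIFIED TRUST REGION METHOD UNDER HÖLDERIAN ERROR BOUND CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Ma and Fan's theorem on the convergence order of the modified trust region method, whose radii are multiples of the $\delta$-th power of the residual norm. Suppose that the Jacobian is Hölderian continuous of order $v$ and an error bound of order $\gamma$ holds on a ball around a solution, that the iterates approach the solution set within a smaller concentric ball, and that $\frac1{1+v}<\delta<\gamma$. One lemma about a single step shows both that the trial steps are eventually accepted and that the residual converges with order at least $\delta v+\delta^2(1+v)$. The theorem of Ma and Fan follows. We also give a short proof of global convergence when the Jacobian is bounded and Hölderian continuous on the whole space.

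*2020 Mathematics Subject Classification.* 65K05, 65H10, 90C30.

*Key words and phrases.* Nonlinear equations, trust region method, Hölderian error bound, convergence order.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1}$$

has a nonempty solution set $X^*$. We write $F_k=F(x_k)$ and $J_k=J(x_k)$. Norms are 2-norms, and $N(x,\rho)$ is the closed ball with centre $x$ and radius $\rho$.

Trust region methods for (1) whose radius depends on the residual were studied by Zhang and Wang [12] and Fan [2]. The modified method of Fan and Lu [3] takes two steps with each Jacobian. Both steps solve a subproblem of the form

$$\min_{d\in\mathbb R^n}\ \|F(p)+J_kd\|^2\quad\text{s.t.}\quad \|d\|\le\mu_k\|F(p)\|^\delta . \tag{2}$$

The first step $d_k$ is computed at $p=x_k$, and the second step $\bar d_k$ at $p=y_k:=x_k+d_k$. The trial point $y_k+\bar d_k$ is judged by the ratio $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, where

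$$
\begin{aligned}
\mathrm{Ared}_k&=\|F_k\|^2-\|F(y_k+\bar d_k)\|^2,\\
\mathrm{Pred}_k&=\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+J_k\bar d_k\|^2 .
\end{aligned}\tag{3}
$$

**Definition 1.1.** $F$ satisfies a *Hölderian error bound* of order $\gamma\in(0,1]$ on a set $N$ if, for some $\kappa_{hleb}>0$,

$$\kappa_{hleb}\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma,\qquad\forall x\in N. \tag{4}$$

Levenberg–Marquardt methods have been analysed under this condition in [1, 8, 10, 13]. For the modified trust region method, Fan and Lu [3] treated $\gamma=1$ with a Lipschitz Jacobian. The main theorem of Ma and Fan [5, Theorem 3.3] assumes that (4) holds and $J$ is Hölderian continuous of order $v$ near a solution, and that the iterates converge to $X^*$ in a neighbourhood of that solution. It states that

$$\operatorname{dist}(x_{k+1},X^*)=O\big(\operatorname{dist}(x_k,X^*)^{\delta\gamma v+\delta^2\gamma^2(1+v)}\big)\quad\text{if}\quad\frac1{\gamma(1+v)}<\delta<\gamma. \tag{5}$$

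We know of no earlier proof of (5) other than theirs. Most of its work lies in showing that $r_k\to1$. Each half of $\mathrm{Pred}_k$ is bounded below by a case distinction, and $\mathrm{Ared}_k-\mathrm{Pred}_k$ is expanded into mixed products of $\|d_k\|$ and $\|\bar d_k\|$, which are estimated one at a time. A separate computation then gives the order.

Our proof rests on two observations.

* Let $M$ be the upper bound that the algorithm imposes on $\mu_k$. Near $X^*$, the step to the nearest solution, multiplied by $t_k=\mu_k/M$, is always feasible for (2). This gives one inequality, without cases, for both subproblems. For arbitrary $t_k$ it bounds $\mathrm{Pred}_k$ from below, and for $t_k=1$ it gives the order.
* When everything is measured by the residual, $\mathrm{Pred}_k$ is at least $t_k\|F_k\|^2/2$, while the whole model error is $o(t_k\|F_k\|^2)$. So the second half of $\mathrm{Pred}_k$ can be discarded, and no mixed products arise.

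Under the same local assumptions, the proof needs only $\frac1{1+v}<\delta<\gamma$, and it replaces $\gamma^2$ by $\gamma$ in the exponent of (5).

Several ingredients are known. Comparison with the step to the nearest solution is standard in error bound analyses [2, 11], and a shortened form of that step occurs in one of the two cases in [5]. Lee and Wright [4, Theorem 2.4] show, for proximal Newton-like methods, that a recursion for the residual allows a wider range of parameters than one for the distance. Our global argument combines Powell's Cauchy decrease [7] with the telescoping device of Thomas [9] (see also [6, Theorem 4.6]). No result from these works is assumed below.

Section 2 states the algorithm, bounds the model error and proves global convergence. Section 3 proves the main theorem, without using global convergence. Section 4 concludes.

## 2. The algorithm and global convergence

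We begin with the algorithm of [3, 5].

**Algorithm 2.1.** (The modified trust region algorithm)

*Step 0.* Choose $x_1\in\mathbb R^n$, $0<c_0<c_1<c_2<1$, $0<c_3<1<c_4$, $\mu_1>0$, $M>c_4\mu_1$ and $\delta>0$. Put $k=1$.

*Step 1.* Stop if $J_k^TF_k=0$. Otherwise let $d_k$ be any solution of (2) at $p=x_k$, and let $\bar d_k$ be any solution of (2) at $p=y_k=x_k+d_k$.

*Step 2.* Compute $r_k$ from (3). Put $x_{k+1}=y_k+\bar d_k$ if $r_k\ge c_0$, and $x_{k+1}=x_k$ otherwise. Put

$$\mu_{k+1}=\begin{cases}c_3\mu_k,& r_k<c_1,\\ \mu_k,& c_1\le r_k\le c_2,\\ \min\{c_4\mu_k,M\},& r_k>c_2.\end{cases} \tag{6}$$

*Step 3.* Increase $k$ by one and return to Step 1.

Formulas (3) and (6) are those used in the proofs of [5]. The displays (6) and (9) of that paper have the evident misprints $c_4$ for $c_3$ and $d_k$ for $\bar d_k$.

We assume throughout that the algorithm does not stop. Denote the three residual norms of an iteration by

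$$f_k=\|F_k\|,\qquad g_k=\|F(y_k)\|,\qquad h_k=\|F(y_k+\bar d_k)\|,$$

and the linear predictions of the last two by

$$\hat g_k=\|F_k+J_kd_k\|,\qquad \hat h_k=\|F(y_k)+J_k\bar d_k\|.$$

Since $d=0$ is feasible for (2), we have $\hat g_k\le f_k$ and $\hat h_k\le g_k$. The first inequality is strict because $J_k^TF_k\ne0$. Hence

$$\mathrm{Pred}_k\ge f_k^2-\hat g_k^2>0, \tag{7}$$

and $\{f_k\}$ is nonincreasing. Also $0<\mu_k\le M$ by (6).

The global result uses the following hypothesis.

**Assumption 2.2.** There are $v\in(0,1]$ and $\kappa_{hj},\kappa_{bj}>0$ such that, for all $x,y\in\mathbb R^n$, we have $\|J(x)\|\le\kappa_{bj}$ and

$$\|J(x)-J(y)\|\le\kappa_{hj}\|x-y\|^v. \tag{8}$$

The next two estimates need (8) only locally. If (8) holds on $N(x_k,\rho)$ and both $p$ and $p+u$ lie in this ball, then

$$\|F(p+u)-F(p)-J_ku\|=\Big\|\int_0^1\big(J(p+\tau u)-J_k\big)u\,d\tau\Big\|\le\kappa_{hj}\rho^v\|u\|. \tag{9}$$

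**Lemma 2.3.** *Let $\rho_k=\mu_k(f_k^\delta+g_k^\delta)$ and $e_k=\kappa_{hj}\rho_k^{1+v}$. If (8) holds on $N(x_k,\rho_k)$, then*

$$|\mathrm{Ared}_k-\mathrm{Pred}_k|\le4e_k(f_k+e_k). \tag{10}$$

*Proof.* Since $\|d_k\|+\|\bar d_k\|\le\rho_k$, (9) gives $|g_k-\hat g_k|\le e_k$ and $|h_k-\hat h_k|\le e_k$. Moreover $\hat g_k\le f_k$ and $\hat h_k\le g_k\le f_k+e_k$. Therefore

$$|\mathrm{Pred}_k-\mathrm{Ared}_k|=|(g_k^2-\hat g_k^2)+(h_k^2-\hat h_k^2)|\le e_k(2f_k+e_k)+e_k(2f_k+3e_k).\qquad\square$$

We can now recover [5, Theorems 2.3 and 2.4] by a single argument.

**Theorem 2.4.** *If Assumption 2.2 holds, then the iterates of Algorithm 2.1 satisfy $\|J_k^TF_k\|\to0$.*

*Proof.* Put $G_k=\|J_k^TF_k\|$, and suppose that $G_k\ge2\epsilon>0$ for infinitely many $k$. We have $f_k\le f_1$ and $g_k\le f_1+\kappa_{bj}Mf_1^\delta$. Thus $\rho_k=O(\mu_k)$, and (10) gives $|\mathrm{Ared}_k-\mathrm{Pred}_k|=O(\mu_k^{1+v})$.

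Let $\eta=\min\{(\epsilon/\kappa_{bj})^\delta,\ \epsilon/(M\kappa_{bj}^2)\}$, and consider any $k$ with $G_k\ge\epsilon$. Then $f_k\ge\epsilon/\kappa_{bj}$, so $-\eta\mu_kJ_k^TF_k/G_k$ is feasible for (2) at $x_k$. By (7),

$$\mathrm{Pred}_k\ge2\eta\mu_kG_k-(\kappa_{bj}\eta\mu_k)^2\ge\epsilon\eta\mu_k. \tag{11}$$

An accepted step has length at most $\rho_k$ and reduces $f_k^2$ by at least $c_0\mathrm{Pred}_k$, while a rejected step changes nothing. Hence there is $C_1>0$ such that

$$|r_k-1|\le C_1\mu_k^v,\qquad\|x_{k+1}-x_k\|\le C_1(f_k^2-f_{k+1}^2)\qquad\text{whenever }G_k\ge\epsilon. \tag{12}$$

Assumption 2.2 gives $|G_j-G_k|\le\kappa_{hj}f_1\|x_j-x_k\|^v+\kappa_{bj}^2\|x_j-x_k\|$. So there is $\sigma>0$ such that $\|x_j-x_k\|\le\sigma$ implies $|G_j-G_k|\le\epsilon$. Choose $K$ with $G_K\ge2\epsilon$ and $C_1(f_K^2-\lim_kf_k^2)\le\sigma$. If $G_j\ge\epsilon$ for $K\le j<k$, then summing the second inequality in (12) gives $\|x_k-x_K\|\le\sigma$, whence $G_k\ge\epsilon$. By induction, (11) and (12) hold for all $k\ge K$.

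For these $k$, the parameter $\mu_k$ decreases only if $C_1\mu_k^v>1-c_1$, and then only by the factor $c_3$. Thus $\bar\mu=\inf_k\mu_k>0$. By (6), this forces $r_k\ge c_1$ for infinitely many $k\ge K$. Each such iteration reduces $f_k^2$ by at least $c_1\epsilon\eta\bar\mu$, which is impossible. $\square$

## 3. Convergence rate of the algorithm

We now replace Assumption 2.2 by the local hypotheses of [5, Section 3].

**Assumption 3.1.** (i) For some $x^*\in X^*$, $b>0$ and $\gamma,v\in(0,1]$, the error bound (4) and the Hölderian continuity (8) hold on $N(x^*,b)$.

(ii) The iterates satisfy $\operatorname{dist}(x_k,X^*)\to0$ and, for some $b'<b$, lie in $N(x^*,b')$ for all large $k$.

Part (ii) is the standing assumption of that section, where the neighbourhood containing the iterates is left unspecified. The margin $b'<b$ makes explicit what is also needed there, namely that (i) can be applied at the trial points and at their nearest solutions.

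For large $k$, a solution nearest to $x_k$ lies in $N(x^*,b)$, where $F$ is Lipschitz continuous. Hence

$$f_k=O(\operatorname{dist}(x_k,X^*))\to0. \tag{13}$$

In particular, $N(x_k,3Mf_k^\delta)\subset N(x^*,b)$ for large $k$. Put

$$t_k=\mu_k/M\in(0,1],\qquad C=\kappa_{hj}(3M)^vM.$$

**Lemma 3.2.** *Let Assumption 3.1 hold and let $\frac1{1+v}<\delta<\gamma$. For all large $k$ we have $g_k\le2f_k$, and both pairs $(p,s)=(x_k,d_k)$ and $(p,s)=(y_k,\bar d_k)$ satisfy*

$$\|F(p+u)-F(p)-J_ku\|\le Cf_k^{\delta v}\|F(p)\|^\delta\qquad\text{whenever }\|u\|\le M\|F(p)\|^\delta, \tag{14}$$

$$\|F(p)+J_ks\|\le(1-t_k)\|F(p)\|+t_kCf_k^{\delta v}\|F(p)\|^\delta. \tag{15}$$

*Proof.* By (9) and $\delta(1+v)>1$, for large $k$,

$$g_k\le\hat g_k+\kappa_{hj}(Mf_k^\delta)^{1+v}\le2f_k.$$

Thus $\|F(p)\|\le2f_k$. Since $\|p-x_k\|\le Mf_k^\delta$ and $\delta<1$, the points $p$ and $p+u$ in (14) lie in $N(x_k,3Mf_k^\delta)$. So (14) follows from (9).

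Now choose $u$ so that $p+u$ is a solution nearest to $p$. By (4) and $\delta<\gamma$, for large $k$,

$$\|u\|\le\kappa_{hleb}^{-1}\|F(p)\|^\gamma\le M\|F(p)\|^\delta.$$

Hence $t_ku$ is feasible for (2), and

$$\|F(p)+J_ks\|\le\|F(p)+t_kJ_ku\|\le(1-t_k)\|F(p)\|+t_k\|F(p)+J_ku\|.$$

As $F(p+u)=0$, applying (14) to the last term gives (15). $\square$

**Theorem 3.3.** *Let Assumption 3.1 hold, let $\frac1{1+v}<\delta<\gamma$, and put $q=\delta v+\delta^2(1+v)$. Then Algorithm 2.1 has $r_k\to1$ and $\mu_k=M$ for all large $k$, and*

$$\|F_{k+1}\|=O(\|F_k\|^q),\qquad\operatorname{dist}(x_{k+1},X^*)=O\big(\operatorname{dist}(x_k,X^*)^{\gamma q}\big). \tag{16}$$

*In particular, if $\frac1{\gamma(1+v)}<\delta<\gamma$, then $\{x_k\}$ converges to $X^*$ with order at least $\delta\gamma v+\delta^2\gamma^2(1+v)$.*

*Proof.* Let $k$ be large. Since $f_k^{\delta(1+v)}=o(f_k)$, (15) at $p=x_k$ gives $\hat g_k\le(1-t_k/2)f_k$. By (7),

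$$\mathrm{Pred}_k\ge f_k(f_k-\hat g_k)\ge\tfrac12t_kf_k^2.$$

Since $g_k\le2f_k$, we have $\rho_k\le3Mt_kf_k^\delta$. So Lemma 2.3 applies, with $e_k=O(t_kf_k^{\delta(1+v)})=o(t_kf_k)$, and

$$|r_k-1|\le\frac{8e_k(f_k+e_k)}{t_kf_k^2}\to0.$$

Thus, from some index on, every trial step is accepted and $\mu_{k+1}=\min\{c_4\mu_k,M\}$. After finitely many further iterations $\mu_k=M$, that is, $t_k=1$.

Adding (15) to (14) with $u=s$ now gives

$$\|F(p+s)\|\le2Cf_k^{\delta v}\|F(p)\|^\delta.$$

We apply this first at $x_k$ and then at $y_k$:

$$g_k\le2Cf_k^{\delta(1+v)},\qquad f_{k+1}\le2Cf_k^{\delta v}g_k^\delta\le(2C)^{1+\delta}f_k^q.$$

This is the first estimate in (16). The second follows from (4) and (13), because

$$\kappa_{hleb}\operatorname{dist}(x_{k+1},X^*)\le f_{k+1}^\gamma=O(f_k^{\gamma q})=O\big(\operatorname{dist}(x_k,X^*)^{\gamma q}\big).$$

Finally, $\gamma\le1$ implies $\frac1{1+v}\le\frac1{\gamma(1+v)}$ and $\gamma q\ge\delta\gamma v+\delta^2\gamma^2(1+v)$, which gives the last assertion. $\square$

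Since $q>\delta(1+v)>1$, the residual converges superlinearly throughout the range of the theorem. The exponent $\gamma q$ exceeds $1$ in the range of (5), though not necessarily outside it. For $\gamma=v=1$, both exponents equal the order $\delta+2\delta^2$ of Fan and Lu [3].

## 4. Conclusions

Under Assumption 3.1 and for $\frac1{1+v}<\delta<\gamma$, testing both subproblems with the fraction $\mu_k/M$ of the step to the nearest solution yields the eventual acceptance of the trial steps and the convergence order together. This proves the theorem of Ma and Fan on its whole parameter range, with an exponent at least as large as theirs. The same bound on the model error gives global convergence under Assumption 2.2.
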